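# On Destination Routing with Loops for All Traffic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Destination routing forwards a packet according to its destination alone. Zhang et al. observed that forwarding loops can help when one set of such routes must serve several traffic matrices. Without loops, serving every feasible traffic matrix of an $n$-node network can require $\Omega(n)$ times the link capacities. We show that loops overcome this barrier for all destinations at once, in every network whose capacities are symmetric and lie within a polynomial range. More precisely, let $C$ be the ratio of the largest to the smallest capacity. We construct one set of destination routes that carries every feasible traffic matrix with link utilization $O(n^{11/14}\log^4(nC))$. For a symmetric network with $m$ edges we also obtain $O(m^{2/5}n^{3/10}\log^{2/3}(nC))$, which lowers the exponent to $7/10$ when $m=O(n)$. In the construction, a biased random walk first brings a packet to a region shared by many destinations. Random walks on small overlapping subnetworks then deliver it. A polynomial loss is unavoidable: on the complete network with unit capacities, every set of destination routes reaches utilization $\sqrt{n-1}$ on some feasible traffic matrix.

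## I. Introduction

A flow routing protocol such as MPLS may split traffic according to both source and destination. In destination routing, the model behind IP forwarding, a router splits all traffic for a destination in the same way. The two approaches are equally powerful for a single traffic matrix (TM), and an optimal set of routes can then be chosen loop-free [2].

Zhang, Liu, Gong, Kurose, Moll and Towsley [1] showed that both facts fail with multiple TMs. In particular, they gave two TMs that destination routing can carry only if it contains a loop. Their examples lead to a quantitative question. How much capacity must an operator add so that one set of destination routes carries every TM that the original network could carry on its own?

We call the required factor the *ratio* of the routes. In networks with symmetric capacities, flow routing achieves ratio $O(\log n)$ [4]. Loop-free destination routing may need ratio $\Omega(n)$ [5]. In this paper, we prove that destination routing with loops achieves ratio $O(n^{11/14}\log^4(nC))$ in every symmetric network, where $C$ is the ratio of the largest to the smallest capacity. The topology is arbitrary, all nodes may send and receive simultaneously, and the routes do not depend on the traffic.

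The main difficulty is the number of destinations. A loop spreads traffic by making it cross links repeatedly, and these costs add up over destinations. It is natural to let many destinations share their routes until packets enter a common region. However, the traffic may then enter that region at a few overloaded nodes. If the routes inside the region amplify this overload, the losses of the two stages multiply.

We make the losses add. First, we show that traffic can be brought to any $K$ regions with utilization $6K^{2/3}\sqrt n$. Second, we group the destinations into few regions whose internal routes work wherever the traffic enters. In sparse networks, trees suffice for this purpose. In dense networks, we use overlapping random subgraphs of expanders.

Section II places the result among earlier work. Section III gives the model, the main theorem and a lower bound. Section IV treats routing to regions. Section V builds the regions and proves the main theorem, and Section VI concludes. Two graph-theoretic lemmas are proved in the appendices.

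## II. Context and Related Work

For destination routing with multiple TMs, [1] proves hardness and proposes a heuristic. It also considers routing for the element-wise maximum of the TMs, which loses at most a factor equal to the number of TMs. That guarantee weakens as the set of TMs grows.

When every TM must be served, the problem is known as oblivious routing. Räcke [3], [4] obtained a polylogarithmic ratio, and later the optimal ratio $O(\log n)$, for flow routing in undirected networks. Goranci et al. [6] recently achieved $O(\log n)$ with a single electrical routing. Its splitting fractions still depend on the source. The random-walk scheme of Schapira and Shahaf [7] changes its forwarding rule from step to step. The compact schemes of [8], [9] keep routing state in packet headers. None of these is a destination routing.

Chiesa, Rétvári and Schapira [5] initiated the study of oblivious destination routing, and theirs is the closest earlier work. They require the routes to each destination to be acyclic, and they prove an $\Omega(n)$ lower bound under that requirement. If loops are allowed, standard electrical estimates give ratio $O(n)$ for the plain random walk in a symmetric network. We know of no earlier $o(n)$ bound for all destinations on general topologies, even with unit capacities.

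Several of our tools are known:

- We use proportional fairness [10] through its first-order optimality condition.
- Our nested partitions resemble the hierarchy of strong components of Benczúr and Karger [11].
- Grouping terminals along a spanning tree is a standard device in routing; see [12].
- We extract expanders by recursive spectral cutting, as in [13], and analyze their samples with the matrix Chernoff bound [14].

Basic facts about effective resistance can be found in [15], and facts about spectral gaps in [16].

## III. Problem Formulation

We fix the notation, state the problem and the main theorem, and then illustrate the role of loops on the complete network.

### A. Notation

**Network topology:** $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes and $m$ edges. Each edge $\{u,v\}$ provides two directed links, $(u,v)$ and $(v,u)$.

**Link capacity:** The network is *symmetric*, meaning that $c_{uv}=c_{vu}>0$. We put $C=c_{\max}/c_{\min}$. For $F\subseteq E$, $c(F)$ is the total capacity of $F$, with each edge counted once. For $X\subseteq V$, $\delta X$ is the set of edges with exactly one end in $X$.

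**Traffic matrices:** $R(s,t)\ge0$ is the rate from $s$ to $t\ne s$. A TM is *feasible* if it can be split over paths so that no link carries more than its capacity. For a feasible TM and any $X\subseteq V$,

$$\sum_{s\notin X,\ t\in X}R(s,t)\le c(\delta X). \tag{1}$$

**Routing variables:** A destination routing $\Phi$ gives, for each $t$ and $u\neq t$, fractions $\phi_{uv}(t)\ge0$ on the links leaving $u$. These fractions sum to one. Every node must be able to reach $t$ along links with positive fractions. The routing is *loop-free* if, for each $t$, those links form an acyclic graph.

**Link data rates:** The fractions for $t$ define a Markov chain that stops at $t$. The rate $f_{uv}(\Phi,R)$ is the sum, over all pairs $(s,t)$, of $R(s,t)$ times the expected number of crossings of $(u,v)$ by this chain started at $s$. These are the link data rates of [1]. In particular, every repeated crossing is charged.

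**Resistance diameter:** We view a connected subgraph $H$ as an electrical network whose conductances are the capacities. Then $r(H)$ is the largest effective resistance, within $H$, between two of its nodes.

We write $\log$ for the base-two logarithm.

### B. The All-TM Problem

**Given:** a symmetric network $G$.

**Minimize:** the ratio

$$\rho(\Phi)=\max_{R\text{ feasible}}\ \max_{(u,v)}\frac{f_{uv}(\Phi,R)}{c_{uv}}.$$

**Constraint:** $\Phi$ is a destination routing.

By linearity, the maximum utilization of $\Phi$ on any TM is at most $\rho(\Phi)$ times the optimum for that TM. In the terms of [1], multiplying the capacities by $\rho(\Phi)$ makes $\Phi$ feasible for every set of individually feasible TMs.

**Theorem III.1:** Every symmetric network with $n$ nodes, $m$ edges and capacity ratio $C$ has a destination routing $\Phi$, possibly with loops, such that

$$\rho(\Phi)=O\!\left(\min\left\{n^{11/14}\log^4(nC),\ \ m^{2/5}n^{3/10}\log^{2/3}(nC)\right\}\right).$$

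The proof occupies Sections IV and V.

### C. What Loops Can and Cannot Do

The next example shows that the theorem needs loops, and that the exponent $11/14$ cannot be lowered below $1/2$. Its first part uses the argument of [5].

**Theorem III.2:** On the complete network with unit capacities, every loop-free destination routing has ratio at least $n-1$. Every destination routing has ratio at least $\sqrt{n-1}$.

*Proof:* A TM with a single nonzero entry $R(s,t)=n-1$ is feasible, using the direct link and the two-hop paths. In a loop-free routing, some node $s$ forwards all traffic for $t$ directly to $t$. This proves the first claim.

Now let $\Phi$ be arbitrary, with ratio $\rho$. The same TMs show that $\phi_{st}(t)\le\rho/(n-1)$ for all $s\ne t$. Every packet therefore makes at least $(n-1)/\rho$ hops in expectation. Consider the feasible TM in which every ordered pair has rate one. There are as many pairs as links, so the average link rate is at least $(n-1)/\rho$. Hence $\rho\ge(n-1)/\rho$. ■

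## IV. Routing to a Few Regions

In this section a packet only has to reach a prescribed set of nodes. We first define the forwarding rules, then estimate the load due to one region, and finally sum over regions.

Let $B_1,\dots,B_K$ be nonempty subsets of $V$, called *regions*. They may overlap or coincide. Put $U_j=V\setminus B_j$. A *$j$-path* is a simple path whose last node is in $B_j$ and whose other nodes are in $U_j$.

A *demand* is a nonnegative vector $d=(d_j(s))$, indexed by $j$ and $s\in U_j$. It is *routable* if all the amounts $d_j(s)$ can be sent simultaneously within the capacities, each along $j$-paths from $s$.

**Theorem IV.1:** In a symmetric network, there are forwarding rules on $U_1,\dots,U_K$, independent of the demand, with the following property. Rule $j$ reaches $B_j$ with probability one. For every routable demand, the $K$ rules together place a rate of at most $6K^{2/3}\sqrt n\,c_{uv}$ on each link $(u,v)$.

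The routable demands form a polytope $\mathcal P$, which contains a strictly positive vector. Let $\mathcal P_j$ be its projection onto the coordinates with index $j$. Let $a_j$ maximize $\sum_s\ln a_j(s)$ over $\mathcal P_j$, and let $b$ maximize $\sum_{j,s}\ln b_j(s)$ over $\mathcal P$. The derivative at a maximizer toward any other point is nonpositive. Thus every $d\in\mathcal P$ satisfies

$$\sum_{s\in U_j}\frac{d_j(s)}{a_j(s)}\le n\quad\text{for each }j,\qquad\qquad \sum_j\sum_{s\in U_j}\frac{d_j(s)}{b_j(s)}\le Kn. \tag{2}$$

Let $F_j$ be a link flow that routes $a_j$, so that $F_j\le c$. Let $F'_1,\dots,F'_K$ route $b$, so that $\sum_jF'_j\le c$. With $\beta=K^{2/3}$, define

$$x_j=c+F_j+\beta F'_j,\qquad \kappa_j=a_j+\beta b_j.$$

Under rule $j$, a node $s\in U_j$ forwards over $(s,v)$ with probability $x_j(s,v)/X_j(s)$, where $X_j(s)=\sum_vx_j(s,v)$. All these probabilities are positive, so the rule reaches $B_j$. Symmetry of $c$ and flow conservation give

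$$X_j(s)-\sum_{v\in U_j}x_j(v,s)\ge\kappa_j(s)\qquad(s\in U_j). \tag{3}$$

Fix a node $u$, a routable demand $d$, and weighted paths that route $d$. If $u\in U_j$, let $y_j$ be the data rate at $u$ under rule $j$, divided by $X_j(u)$. Otherwise let $y_j=0$. Rule $j$ then places rate $x_j(u,v)y_j$ on $(u,v)$.

**Lemma IV.2:** For every $\theta>0$ there is a routable demand $d'$ such that, for all $j$,

$$y_j\le\frac1\theta+\theta\sum_{s\in U_j}\frac{d'_j(s)}{\kappa_j(s)}. \tag{4}$$

*Proof:* If $u\notin U_j$, take $d'_j=0$. Fix any other $j$ and omit it from the notation. Let $g(s)$ be the expected number of visits to $u$ from $s$, divided by $X(u)$, with $g=0$ on $B$. Then $y=\sum_sd(s)g(s)$. Conditioning on the first step gives

$$\sum_vx(s,v)\bigl(g(s)-g(v)\bigr)=\mathbf 1(s=u)\qquad(s\in U). \tag{5}$$

Summing (5) over $U$ and using (3), we obtain $\sum_s\kappa(s)g(s)\le1$. Hence the set

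$$A=\{s\in U:\kappa(s)g(s)>\theta\}$$

has at most $1/\theta$ nodes.

We claim that every $z\in A$ satisfies

$$\sum_vc_{zv}\bigl(g(z)-g(v)\bigr)_+\le1. \tag{6}$$

Put $\tau=g(z)>0$, $S=\{s:g(s)\ge\tau\}\subseteq U$ and $h=(g-\tau)_+$. For $s\in S$ and any $v$,

$$g(s)-g(v)=h(s)-h(v)+(\tau-g(v))_+.$$

Summing (5) over $S$ therefore gives

$$\sum_{s\in S}h(s)\Bigl(X(s)-\sum_{v\in S}x(v,s)\Bigr)+\sum_{s\in S}\sum_vx(s,v)(\tau-g(v))_+\le1.$$

The first sum is nonnegative by (3). Keeping only $s=z$ in the second sum, and using $x\ge c$, proves (6).

Now delete from each $j$-path everything before its first node outside $A$. Discard the path if that node is in $B$. Let $d'_j$ be the demand routed by the remaining paths. Since paths have only been shortened or discarded, the demands $d'_j$ are jointly routable.

Along a deleted prefix, $g$ decreases by at most the sum of its positive drops on the deleted links. Each deleted link starts in $A$, and the paths through it have total weight at most its capacity. Consequently,

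$$y\le\sum_{z\in A}\sum_vc_{zv}\bigl(g(z)-g(v)\bigr)_++\sum_{s\in U\setminus A}d'(s)g(s).$$

The first term is at most $|A|\le1/\theta$ by (6). In the second term, $g(s)\le\theta/\kappa(s)$. ■

*Proof of Theorem IV.1:* Apply the lemma with $\theta=n^{-1/2}$. Since $\kappa_j\ge a_j$, the first inequality of (2) gives $y_j\le2\sqrt n$ for every $j$.

Apply it again with $\theta=\sqrt{\beta/n}$. Since $\kappa_j\ge\beta b_j$, the second inequality of (2) gives

$$\sum_jy_j\le\frac K\theta+\frac{\theta Kn}{\beta}=2K\sqrt{n/\beta}.$$

The total rate on $(u,v)$ is therefore at most

$$2c_{uv}\sum_jy_j+\beta c_{uv}\max_jy_j\le\Bigl(4K\sqrt{n/\beta}+2\beta\sqrt n\Bigr)c_{uv}=6K^{2/3}\sqrt n\,c_{uv}.\qquad ■$$

## V. Routing to All Destinations

With one region per destination, Theorem IV.1 gives a bound larger than $n$. We therefore let destinations share regions. We first introduce the subnetworks from which the regions are made. We then group the destinations, define the routes, and bound the link data rates.

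Throughout this section, $k$ is an integer parameter with $1\le k\le n$.

### A. Blocks and Connectors

The following rule has a load bound that does not depend on where a packet starts.

**Lemma V.1:** Let $t$ be a node, and let $H_1,\dots,H_q$ be connected subgraphs, called *blocks*. Suppose that each block contains $t$ or a node of an earlier block. Let every node $u\ne t$ of their union forward along its edges in the first block containing it, in proportion to capacity.

Then a packet started anywhere in the union uses blocks in decreasing order of index and reaches $t$ with probability one. Its expected number of crossings of $(u,v)$ under the rule of $H_a$ is at most $c_{uv}\,r(H_a)$.

*Proof:* A step under the rule of $H_a$ ends in $H_a$, so the index never increases. While the index equals $a$, the packet performs the random walk on $H_a$. This walk is stopped on the nonempty set $Z$ of nodes of $H_a$ that equal $t$ or lie in earlier blocks.

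The expected number of visits to $u\notin Z$ is largest when the walk starts at $u$. It then equals the weighted degree of $u$ in $H_a$ times the effective resistance from $u$ to $Z$ [15, Ch. 2]. That resistance is at most $r(H_a)$. Multiplying by the probability of the step $(u,v)$ gives the bound. ■

Many regions may need to pass through the same part of the network. The next definition describes a subnetwork that can supply each of them with its own block.

**Definition:** A *$(w,M)$-connector* is a connected subgraph $P$, with at least one edge, that has the following property. Let $Z_1,\dots,Z_q$ be nonempty subsets of $V(P)$, where $q\le8k$ and each node lies in at most two of them. Then there are connected subgraphs $H_a\subseteq P$ with $Z_a\subseteq V(H_a)$ such that

$$\sum_{a:\ e\in H_a}r(H_a)\le\frac Mw\qquad\text{for every edge }e\text{ of }P. \tag{7}$$

Taking the single set $Z_1=V(P)$ gives a connected spanning subgraph $P^\circ$ with $r(P^\circ)\le M/w$. We fix one such subgraph for each connector.

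**Lemma V.2:** There is an absolute constant $c_0$ such that, for every $w>0$, every edge set $F$ with $c(F)>kw$ contains a $(w,M)$-connector, where

$$M=\min\left\{\frac{4m}{k},\ \frac{c_0\,n\log^4n}{\sqrt k}\right\}. \tag{8}$$

*Proof:* See Appendix B. ■

### B. Grouping the Destinations

**Partitions.** Let $I$ be the least integer with $2^I\ge c(E)$. Let $I_0$ be the greatest integer with $k2^{I_0}<c_{\min}$. Then $I_0<I$, and $L=I-I_0=O(\log(nC))$.

Let $\Pi_I$ be the partition of $V$ into single nodes. For $i=I-1,\dots,I_0$, we obtain $\Pi_i$ from $\Pi_{i+1}$ as follows. While the edges between different parts have total capacity greater than $k2^i$, choose a $(2^i,M)$-connector among them and merge all parts that it touches. We say that this connector has *level $i$*.

The construction has four properties.

1) The edges between different parts of $\Pi_i$ have total capacity at most $k2^i$. In particular, $\Pi_{I_0}=\{V\}$.
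2) Each connector of level at least $i$ lies inside one part of $\Pi_i$.
3) Each part of $\Pi_i$ with more than one node is the node set of a connected union of connectors of level at least $i$.
4) The connectors are edge-disjoint, because the edges of a chosen connector never again join different parts.

**Cells.** For $X\in\Pi_i$ with $i<I$, put

$$\mu_i(X)=\sum_{Y\in\Pi_{i+1},\ Y\subseteq X}c(\delta Y).$$

Property 1 gives

$$\sum_{X\in\Pi_i}\mu_i(X)\le4k2^i. \tag{9}$$

Call $X$ *heavy* at level $i$ if $\mu_i(X)>2^i$ or $i=I_0$, and *light* otherwise. There are at most $4k$ heavy parts at each level.

The *level* of a destination $t$ is the greatest $i$ at which its part is heavy. Its *cell* is its part in $\Pi_{i+1}$. This cell $Y$ is either light at level $i+1$ or a member of $\Pi_I$. In both cases,

$$c(\delta Y)\le2^{i+1}. \tag{10}$$

**Bundles.** Fix a heavy part $X\in\Pi_i$. Consider the distinct cells of the level-$i$ destinations in $X$, and choose one representative node in each.

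Form the bipartite incidence graph between the nodes of $X$ and the connectors of level at least $i$ inside $X$. It is connected by property 3. Take a spanning tree of it, and a tour that traverses every tree edge twice. List the cells in the order in which the tour first visits their representatives.

Cut this list into consecutive *bundles*. A bundle is closed as soon as the sum of $c(\delta Y)$ over its cells reaches $2^i$; the last bundle may fall short. By (10), every bundle satisfies

$$\sum_{Y\text{ in the bundle}}c(\delta Y)\le3\cdot2^i. \tag{11}$$

These bundles have level $i$, and each level-$i$ destination is assigned to the bundle containing its cell.

By (9), at most $4k$ bundles of level $i$ reach the threshold. Each heavy part contributes at most one further bundle. There are therefore at most $8k$ bundles per level, and at most $8kL$ in total.

**Regions.** The *segment* of a bundle is the portion of the tour between the first visits to its first and last representatives. Different bundles of the same level use disjoint steps of the tours.

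Fix a level $i$ and a connector $P$ of level $\ell\ge i$. For each level-$i$ segment that visits $P$, let $Z$ consist of the nodes that immediately precede or follow $P$ on that segment. This gives at most $8k$ sets. A node $v$ lies in at most two of them, since the tour traverses the incidence edge $\{v,P\}$ at most twice.

The definition of a connector now supplies a subgraph $H\supseteq Z$ for each of these bundles, and these subgraphs satisfy (7) with $w=2^\ell$. We call them *transit blocks*.

A bundle of level $i$ also has *cell blocks*. These are the subgraphs $P^\circ$ for all connectors $P$ of level at least $i+1$ inside its cells.

The *region* of the bundle consists of its cells and the nodes of its transit blocks. Its blocks connect the region, because the cell blocks connect each cell and the transit blocks connect the representatives.

### C. The Routes and Their Link Data Rates

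Apply Theorem IV.1 to the regions of all bundles. Let $t$ be a destination of level $i$, and let $B$ be the region of its bundle. Outside $B$, traffic for $t$ follows the rule given for $B$ by that theorem.

Inside $B$ we use Lemma V.1, with the blocks of the bundle in the following order. For $\ell=I-1,\dots,i+1$ in turn, append the unlisted cell blocks of level at least $\ell$ that lie in the part of $\Pi_\ell$ containing $t$. Then append all remaining blocks of the bundle. By connectivity, each stage can be ordered so that every new block meets $t$ or an earlier block.

This defines a destination routing $\Phi$. A packet for $t$ never leaves $B$ once it is there. The order of the blocks also gives a locality property:

$(\ast)$ If $\ell\ge i+1$ and the source lies in the part of $\Pi_\ell$ containing $t$, then the packet uses only cell blocks of level at least $\ell$ inside that part.

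**Theorem V.3:** With $M$ as in (8), this routing satisfies

$$\rho(\Phi)\le11M+24(kL)^{2/3}\sqrt n.$$

*Proof:* Fix a feasible TM. Truncating each of its paths at the first entry into the region of its destination gives a routable demand for the regions. By Theorem IV.1, forwarding outside the regions contributes utilization at most

$$6(8kL)^{2/3}\sqrt n=24(kL)^{2/3}\sqrt n.$$

Forwarding inside the regions uses only edges of connectors. Fix such an edge $e$. It belongs to a unique connector $P$, say of level $\ell$. Call a source-destination pair *local* if the source lies in the destination's cell, and *remote* otherwise. By (1) and (11), the remote traffic of a level-$i$ bundle has total rate at most $3\cdot2^i$.

*Transit blocks.* By $(\ast)$, only remote traffic uses these blocks. Those containing $e$ belong to bundles of levels $i\le\ell$. Lemma V.1 and (7) bound their contribution to the utilization of either direction of $e$ by

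$$\sum_{i\le\ell}3\cdot2^i\cdot\frac{M}{2^\ell}\le6M.$$

*The cell block $P^\circ$.* This block belongs only to bundles of levels $i<\ell$. It belongs to at most one bundle per level, since the cells of one level are disjoint. The remote traffic that can use it therefore has rate at most $\sum_{i<\ell}3\cdot2^i\le3\cdot2^\ell$.

For a local pair $(s,t)$, let $j$ be the greatest index such that $s$ and $t$ lie in a common part $X\in\Pi_j$. Then $j<I$, and $j$ exceeds the level of $t$. Hence $X$ is light at level $j$. By $(\ast)$, the pair can use $P^\circ$ only if $j\le\ell$ and $P$ lies inside $X$.

For each $j\le\ell$, only one part $X\in\Pi_j$ contains $P$. The two nodes of every pair associated with it lie in different parts of $\Pi_{j+1}$. By (1), these pairs have total rate at most $\mu_j(X)$, which is at most $2^j$ whenever such a pair exists. The local traffic that can use $P^\circ$ thus has rate at most $\sum_{j\le\ell}2^j\le2\cdot2^\ell$.

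Since $r(P^\circ)\le M/2^\ell$, this block contributes utilization at most $5M$. Adding the three contributions proves the theorem. ■

*Proof of Theorem III.1:* First take $k=\lceil n^{3/7}\rceil$. Both $n/\sqrt k$ and $k^{2/3}\sqrt n$ are then $O(n^{11/14})$. Theorem V.3 and the second bound in (8) give

$$\rho(\Phi)=O\bigl(n^{11/14}(\log^4n+L^{2/3})\bigr).$$

Alternatively, take $k=\lceil m^{3/5}n^{-3/10}\rceil$. Since $n/2\le m\le n^2$, we have $k\le n$ and $k=\Theta(m^{3/5}n^{-3/10})$. The first bound in (8) gives

$$\rho(\Phi)=O\bigl(m^{2/5}n^{3/10}L^{2/3}\bigr).$$

We choose the better of the two routings and use $L=O(\log(nC))$. ■

## VI. Conclusion and Discussions

We have established the following results.

1. Every symmetric network has a destination routing that serves all TMs with ratio $O(n^{11/14}\log^4(nC))$. When $C$ is polynomial in $n$, this is polynomially smaller than the worst-case ratio of loop-free destination routing.

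2. In symmetric networks with $O(n)$ edges, the ratio improves to $O(n^{7/10}\log^{2/3}(nC))$.

3. Destination routing cannot match the logarithmic ratio of flow routing. Its ratio is at least $\sqrt{n-1}$ on the complete network with unit capacities.

The bounds do not meet. For symmetric networks with polynomial $C$, the worst-case exponent lies between $1/2$ and $11/14$, and we leave its value open. The dependence on $C$ enters only through the number of levels in Section V, and we have not removed it. Finally, our guarantee concerns link data rates. It does not bound the number of hops made by a packet, so routing under a hop limit is a separate question.

## VII. Appendix A

We show that a dense expander keeps small effective resistances when its nodes are sampled. Graphs in this appendix have unit conductances. The *gap* of a graph is the second smallest eigenvalue of its normalized Laplacian.

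We use two standard facts.

- In a graph with gap $\lambda>0$, the effective resistance between $u$ and $v$ is at most $(1/\deg u+1/\deg v)/\lambda$.
- Consider independent random positive semidefinite matrices of dimension at most $n$ and norm at most $\varepsilon$. Suppose their expected sum has least eigenvalue at least $\nu$. Then their sum has least eigenvalue at least $\nu/2$, except with probability at most $n\exp(-\nu/(8\varepsilon))$ [14].

**Lemma VII.1:** There is an absolute constant $c_1$ with the following property. Let $P$ be a bipartite graph with at most $n$ nodes, minimum degree at least $\Delta$, and gap at least $\lambda\in(0,1]$. Let $U$ contain each node independently with probability $p$, where $p\lambda\Delta\ge c_1\log n$. Then, with probability at least $1-n^{-10}$:

1) every node of $P$ has at least $p\Delta/2$ neighbors in $U$;
2) the induced graph $P[U]$ is connected, with resistance diameter at most $128/(\lambda p\Delta)$.

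*Proof:* By the scalar Chernoff bound, except with probability $2n\exp(-p\Delta/8)$, every node $v$ has between $p\deg(v)/2$ and $2p\deg(v)$ neighbors in $U$. We call this the degree event. It implies the first claim. For large $c_1$, it also ensures that both sides of each graph below have at least two nodes.

Consider a bipartite graph with sides $S_1,S_2$, biadjacency matrix $A$ and degree matrices $D_1,D_2$. Let $\sigma$ be the second largest singular value of $D_1^{-1/2}AD_2^{-1/2}$, and put $\eta=1-\sigma^2$. The gap equals $1-\sigma$, so it lies between $\eta/2$ and $\eta$. The quantity $\eta$ is symmetric in the two sides.

For $z\in\mathbb R^{S_2}$ and $u\in S_1$, define the quadratic form

$$Q_u(z)=\min_{\xi\in\mathbb R}\sum_{v\sim u}(z_v-\xi)^2.$$

The sum of these forms has matrix $D_2-A^{\mathsf T}D_1^{-1}A$. Hence

$$\eta=\min_{z\text{ nonconstant}}\ \frac{\sum_{u\in S_1}Q_u(z)}{\min_\xi\sum_{v\in S_2}\deg(v)(z_v-\xi)^2}. \tag{12}$$

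First sample only the side $S_1$ of $P$. The matrices $D_2^{-1/2}Q_uD_2^{-1/2}$ are positive semidefinite, have norm at most $1/\Delta$, and vanish on $D_2^{1/2}\mathbf 1$. On the orthogonal complement of that vector, their sum has least eigenvalue $\eta\ge\lambda$.

Thus, except with probability $n\exp(-p\lambda\Delta/8)$, the sampled numerator in (12) is at least $p\lambda/2$ times the original denominator, for all $z$. On the degree event, the new denominator is at most $2p$ times the original one. The resulting graph therefore has $\eta\ge\lambda/4$.

In this graph, the retained nodes of $S_1$ still have degree at least $\Delta$. We can therefore exchange the sides and repeat the argument while sampling $S_2$. Except with additional probability $n\exp(-p\lambda\Delta/32)$, the graph $P[U]$ has $\eta\ge\lambda/16$.

Its gap is then at least $\lambda/32$, and its minimum degree is at least $p\Delta/2$. The resistance bound follows. For large $c_1$, the failure probabilities sum to at most $n^{-10}$. ■

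## VIII. Appendix B

*Proof of Lemma V.2:*

**Single edges.** An edge $e$ with $c_e\ge4w/M$ is a $(w,M)$-connector. Indeed, its two ends can lie in at most four of the sets $Z_a$, and we take $H_a=e$ for each set. The heaviest edge of $F$ has capacity greater than $kw/m$. This proves the lemma with $4m/k$ in place of $M$.

It remains to prove it for $M=c_0n\log^4n/\sqrt k$. We take $c_0\ge4$. We may then assume that every edge of $F$ has capacity less than $w$, since otherwise a single edge suffices.

**One capacity scale.** The edges of capacity below $w/n^2$ have total capacity less than $w/2$. The remaining edges fall into at most $3\log n$ ranges of the form $[\gamma,2\gamma)$. One range has total capacity greater than $kw/(6\log n)$. A bipartite subgraph retains at least half of the edges in that range. We obtain a bipartite graph with

$$m'\ge\frac{kw}{24\gamma\log n}$$

edges, each of capacity at least $\gamma$. Degrees, volumes and gaps below refer to this graph without weights. The volume of a node set is the sum of its degrees.

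**An expander.** Put $\lambda=1/(128\log^2n)$. Repeat the following operations while either applies.

1) If a node has positive degree below $m'/(4n)$, delete its edges.
2) If a component with at least one edge has gap below $\lambda$, apply Cheeger's inequality [16]. It gives a nonempty set $S$ with at most half the volume of the component, and with at most $\sqrt{2\lambda}\,\mathrm{vol}(S)$ edges leaving it. Delete those edges.

The first operation deletes fewer than $m'/4$ edges in total. For the second, charge $\sqrt{2\lambda}=1/(8\log n)$ to each edge end in $S$. Each charge at least halves the volume of that end's component. An end is therefore charged at most $2\log n$ times, and the second operation deletes at most $m'/2$ edges in total.

Some edge survives. Let $P$ be its component, and let $\Delta$ be the minimum degree of $P$. Then $P$ has gap at least $\lambda$, and $\Delta\ge m'/(4n)$ gives

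$$\Delta\gamma\ge\frac{kw}{96\,n\log n}. \tag{13}$$

Put $p=1/\sqrt k$. We distinguish two cases.

**Case 1: $p\lambda\Delta<c_1\log n$.** Here $\Delta=O(\sqrt k\log^3n)$, so (13) gives

$$\frac w\gamma=O\!\left(\frac{n\log^4n}{\sqrt k}\right).$$

For large $c_0$, any single edge of $P$ is the required connector.

**Case 2: $p\lambda\Delta\ge c_1\log n$.** We show that $P$ is a connector. Let $Z_1,\dots,Z_q$ be as in the definition. Choose independent samples $U_1,\dots,U_q$ of $V(P)$, each at rate $p$.

The number of samples containing both ends of a given edge is binomial, with mean $qp^2\le8$. It exceeds $44\log n$ with probability at most $n^{-44}$. Since $q\le8n$, a union bound lets us fix the samples so that this happens for no edge and every sample satisfies both conclusions of Lemma VII.1.

Let $H_a$ consist of $P[U_a]$ and all edges of $P$ from $Z_a\setminus U_a$ to $U_a$. This graph is connected and contains $Z_a$.

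To send a unit flow from $z\in Z_a\setminus U_a$ to $u\in U_a$, split it equally among the neighbors of $z$ in $U_a$. From each neighbor, continue along the electrical flow to $u$ in $P[U_a]$. By convexity, the energy with unit conductances is at most

$$\frac{2}{p\Delta}+\frac{128}{\lambda p\Delta}\le\frac{130}{\lambda p\Delta}.$$

Effective resistance is the minimum energy of a unit flow, and it satisfies the triangle inequality. The true conductances are at least $\gamma$. Together with (13), this gives

$$r(H_a)\le\frac{260}{\lambda p\Delta\gamma}=O\!\left(\frac{n\log^3n}{\sqrt k\,w}\right).$$

An edge belongs to $H_a$ only if both of its ends are in $U_a$ or one of them is in $Z_a$. It therefore belongs to at most $44\log n+4$ of these subgraphs. Inequality (7) follows for a sufficiently large absolute constant $c_0$. ■
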